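# A Johnson–Lindenstrauss lemma for vanishing ideals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of computing a vanishing ideal grows with the number of variables, while eliminating variables can raise degrees drastically. We prove that a random linear projection to logarithmic dimension raises them very little. i) For any $m$ points, projection to $\lceil 2\ln m\rceil$ coordinates delays the whole Hilbert function by at most $\lceil 2\ln m\rceil$ degrees. This loss is additive, independent of the ambient dimension, and optimal up to a constant factor. ii) For any smooth curve of degree $\Delta$, projection to dimension $O(\log\Delta)$ adds $O(\log\Delta)$ to the regularity. iii) For a variety of dimension $k$ and degree $\Delta$ whose projective closure is defined in bounded degree, projection to dimension $O(k+\log\Delta)$ gives a set defined in degree $O(k+\log\Delta)$, whereas the classical bound is $\Delta$. The analogue of iii) for generators of the ideal fails already for smooth surfaces. As applications, we obtain smaller monomial-agnostic bases and a dimension reduction for polynomial classifiers that needs no margin.

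## 1 Introduction

The polynomials that are zero at every point of $X\subset\mathbb R^n$ form the vanishing ideal $\mathcal I(X)$. Algorithms that compute it from data, such as vanishing component analysis (VCA; Livni et al., 2013), work degree by degree. Their progress is recorded by the Hilbert function
$$H_X(t)=\dim\ \mathbb R[x_1,\dots,x_n]_{\le t}\,/\,\mathcal I(X)_{\le t},$$
which counts the nonvanishing polynomials found up to degree $t$. On $m$ points, VCA stops one degree after $H_X$ reaches $m$.

The number of variables is a central obstacle. Kera and Hasegawa (2021) use gradient normalization to avoid coefficient vectors of length $\binom{n+t}{n}$. Their gradient vectors and their bound on the basis size are still of order $mn$, so they reduce $n$ by a singular value decomposition. This removes only linear relations, and it leaves open how many variables a vanishing ideal really needs.

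For distances, the answer is $O(\log m)$ (Johnson and Lindenstrauss, 1984). Distances, however, do not control degrees. Counting monomials does not control them either, because projected points are not in general position. They inherit relations from $X$ and can acquire new ones.

In this study, we show that the answer for degrees is also logarithmic. Let $X$ be any set, finite or infinite, and let $\pi:\mathbb R^n\to\mathbb R^r$ be a general linear map. Our main theorem states that
$$\binom{r+s+1}{r}\ge H_X(t)^2\quad\Longrightarrow\quad H_{\pi X}(t)\le H_X(t)\le H_{\pi X}(t+s).\tag{1.1}$$
Thus $r=s=\lceil2\ln m\rceil$ suffices for any $m\ge2$ points. For the vertices of a simplex, the same condition without the square is necessary. We then bound the degrees of the equations of projected curves, and of projected varieties of any dimension.

Sharper results are known for generic points (Conca and Sidman, 2005), general curves (Larson, 2017), and curves embedded with large degree (Ballico and Ellia, 1985). For arbitrary point sets, Cheltsov (2009) used general projections to the plane, and Chiantini and Migliore (2021) showed that these can lie on unexpected curves. For arbitrary curves and varieties, the bounds we know that apply after projection are linear in the degree (Gruson et al., 1983; Heintz, 1983). Sketching results for varieties (Zhang and Kileel, 2023) preserve norms and do not address equations. To our knowledge, no logarithmic bound such as (1.1) was known.

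The proofs take gradients with respect to the projection matrix. At first order, this is Kronecker's device for recovering coordinates from an eliminant (see Giusti et al., 2001). Differentiating a family of highly singular hypersurfaces in its parameters is an idea used by Ein et al. (1995). We combine the two with a theorem of Eakin and Sathaye (1976), which makes the loss additive.

**Organization of the paper.** Section 2 fixes notation and recalls the results we use. Section 3 proves (1.1) and its optimality. Section 4 gives consequences for basis computation and classification. Section 5 treats positive-dimensional ideals.

## 2 Preliminaries

### 2.1 Basic definitions and notations

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We write $x=(x_1,\dots,x_n)$ and $u=(u_1,\dots,u_r)$, where $r\ge1$. A matrix $a\in\mathbb K^{r\times n}$ defines the projection $\pi(x)=ax$. A statement holds for **general** $a$ if it holds outside a proper algebraic subset. It then holds with probability one for a Gaussian matrix.

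**Definition 2.1.** Let $A=\mathbb K[x]/I$ for a proper ideal $I$. We denote by $A_{\le t}$ the image of $\mathbb K[x]_{\le t}$, and set $H_A(t)=\dim A_{\le t}$. Given $a$, the **projected polynomials** of degree at most $t$ form the subspace
$$B_{\le t}=\{q(ax)\mid q\in\mathbb K[u]_{\le t}\}\subset A_{\le t}.$$

If $I=\mathcal I(X)$, then $H_A=H_X$ and $\dim B_{\le t}=H_{\pi X}(t)$.

### 2.2 VCA and its termination degree

We use VCA with threshold zero, with or without gradient normalization (Livni et al., 2013; Kera and Hasegawa, 2021). On $m$ points, it returns sets of polynomials $F$ and $G$. The evaluation vectors of $F_{\le t}$ form an orthogonal basis of $A_{\le t}$, and $G$ generates $\mathcal I(X)$. There are at most $n|F_{t-1}|$ candidates at degree $t$, so $|G|\le nm$. The last degree visited is the **termination degree**
$$T(X)=1+\min\{t\mid H_X(t)=m\}.$$

**Example 2.2** (see Chiantini and Migliore, 2021). Let $X=\{(i,j,ij)\mid i,j=0,\dots,t\}\subset\mathbb R^3$, so that $T(X)=t+1$. A general projection to the plane is the intersection of two unions of $t+1$ lines. Hence $T(\pi X)=2t+1$, whereas counting monomials predicts about $\sqrt2\,t$.

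### 2.3 Classical bounds

**Theorem 2.3** (Eakin and Sathaye, 1976; in this form Hoa and Trung, 2003). *Let $R$ be a standard graded $\mathbb K$-algebra, and let $j\ge1$. If $\dim R_j<\binom{j+r}{r}$, then $R_j=\ell_1R_{j-1}+\dots+\ell_rR_{j-1}$ for general $\ell_1,\dots,\ell_r\in R_1$.*

Section 5 needs two more facts. The degree of an algebraic set means the sum of the degrees of its irreducible components.

**Theorem 2.4** (Chardin, 1989). *An algebraic set $V\subset\mathbb C^n$ of dimension $k$ and degree $\Delta$ satisfies $H_V(t)\le\Delta\binom{t+k}{k}$.*

**Theorem 2.5** (Macaulay, 1916). *If forms of degree $d$ on $\mathbb C^c$ have no common zero except the origin, their ideal contains every form of degree greater than $c(d-1)$.*

## 3 General projection

### 3.1 Validity

We first study a polynomial that vanishes to high order on all projections at once. Fix $A$ as in Definition 2.1, and regard the entries $a_{il}$ as indeterminates.

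**Definition 3.1.** Let $\operatorname{ev}:\mathbb K[u,a]\to A[a]$ be the substitution $u\mapsto ax$. The **order** of $P\in\mathbb K[u,a]$ is
$$\operatorname{ord}(P)=\min\{|\alpha|\mid \operatorname{ev}(\partial_u^\alpha P)\ne0\},\qquad \operatorname{ord}(0)=\infty.$$

If $P\ne0$, some $u$-derivative of order $\deg_uP$ is a nonzero polynomial in $a$ alone. Thus $\operatorname{ord}(P)\le\deg_uP$. The degree of $P$ in $a$ is never restricted.

**Lemma 3.2.** *Let $\kappa\ge1$. If $\binom{D+r}{r}>H_A(D)\binom{\kappa-1+r}{r}$, there is a nonzero $P$ with $\deg_uP\le D$ and $\operatorname{ord}(P)\ge\kappa$.*

*Proof.* Work over the field $\mathbb K(a)$, with $\binom{D+r}{r}$ unknown coefficients. There are $\binom{\kappa-1+r}{r}$ indices $\alpha$ with $|\alpha|<\kappa$. For each of them, $\operatorname{ev}(\partial_u^\alpha P)$ lies in $A_{\le D}\otimes\mathbb K(a)$, so its vanishing imposes at most $H_A(D)$ linear conditions. Take a nonzero solution and clear denominators. ∎

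The next lemma trades multiplication by a variable $x_l$ for differentiation in $a$, which does not raise the degree in $u$.

**Lemma 3.3.** *For $0\le t\le\nu\le\operatorname{ord}(P)$ and any indices,*
$$\operatorname{ev}\big(\partial_{a_{i_1l_1}}\cdots\partial_{a_{i_tl_t}}\,\partial_{u_{i_{t+1}}}\cdots\partial_{u_{i_\nu}}P\big)=(-1)^t\,x_{l_1}\cdots x_{l_t}\,\operatorname{ev}\big(\partial_{u_{i_1}}\cdots\partial_{u_{i_\nu}}P\big).\tag{3.1}$$

*Proof.* For any $Q\in\mathbb K[u,a]$, the chain rule gives
$$\partial_{a_{il}}\operatorname{ev}(Q)=\operatorname{ev}(\partial_{a_{il}}Q)+x_l\operatorname{ev}(\partial_{u_i}Q).$$
Hence $\operatorname{ev}(Q)=0$ implies $\operatorname{ev}(\partial_{a_{il}}Q)=-x_l\operatorname{ev}(\partial_{u_i}Q)$.

We use induction on $\nu$, the case $\nu=0$ being trivial. Since $\nu-1<\operatorname{ord}(P)$, the identity for $\nu-1$ shows that $\operatorname{ev}(Q)=0$ for every mixed derivative $Q$ of $P$ of order $\nu-1$. We may therefore replace the $a$-derivatives on the left of (3.1) by $u$-derivatives one at a time. ∎

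We now find a single multiplier of low degree that turns every polynomial into a projected one. In algebraic terms, it is an element of the conductor.

**Proposition 3.4.** *Let $s\ge0$, and suppose that $\binom{r+s+1}{r}\ge H_A(2s+1)^2$. For general $a$, there is a nonzero $h\in B_{\le s}$ such that*
$$h\,A_{\le t}\subset B_{\le t+s}\qquad\text{for all }t\ge0.$$

*Proof.* Put $m=H_A(2s+1)$. If $m=1$, then $A=\mathbb K$ and we take $h=1$. Otherwise, let $j\ge1$ be the least integer with $\binom{j+r}{r}\ge m$, and put $D=j+s$. The hypothesis gives $j\le s+1$, so $s+1\le D\le2s+1$. By the minimality of $j$,
$$H_A(D)\binom{j-1+r}{r}<m^2\le\binom{D+r}{r}.$$
Lemma 3.2 gives a nonzero $P$ with $\deg_uP\le D$ and finite order $\kappa\ge j$. Choose indices such that
$$h=\operatorname{ev}(\partial_{u_{i_1}}\cdots\partial_{u_{i_\kappa}}P)\ne0.$$
For a general value of $a$, this is a nonzero element of $A$.

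Let $t\le j$, and apply (3.1) with $\nu=\kappa$. The derivative on the left has degree at most $D-\kappa+t\le s+t$ in $u$. Hence $h\in B_{\le s}$, and $hA_{\le t}\subset B_{\le t+s}$ for $t\le j$.

For larger $t$, consider the standard graded algebra $R=\bigoplus_tA_{\le t}/A_{\le t-1}$. We have $\dim R_j\le m-1<\binom{j+r}{r}$. By Theorem 2.3, the entries $\ell_i$ of $ax$ satisfy $R_t=\sum_i\ell_iR_{t-1}$ for $t=j$, and hence for all $t\ge j$. Thus $A_{\le t}=B_{\le1}A_{\le t-1}$ for these $t$, where a product of subspaces means the span of the products. Consequently,
$$hA_{\le t}=B_{\le t-j}\cdot hA_{\le j}\subset B_{\le t-j}B_{\le j+s}=B_{\le t+s}.\qquad∎$$

The multiplier may vanish at many points. We handle those points by induction.

**Lemma 3.5.** *Suppose that $A$ has finitely many ideals, $\dim A\le m$, and $A_{\le t}=A$. If $\binom{r+s+1}{r}\ge m^2$, then $B_{\le t+s}=A$ for general $a$.*

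*Proof.* A general $a$ satisfies the conclusion of Proposition 3.4 for each of the finitely many nonzero quotients $A'$ of $A$. We show by induction on $\dim A'$ that $B_{\le t+s}$ maps onto every quotient $A'$. This is trivial for $A'=0$. Otherwise, the image contains a nonzero ideal $hA'=hA'_{\le t}$. It also maps onto $A'/hA'$ by induction, so it is all of $A'$. ∎

**Theorem 3.6.** *Let $X\subset\mathbb K^n$ be any nonempty set, and let $s,t\ge0$. If $\binom{r+s+1}{r}\ge H_X(t)^2$, then a general projection to $\mathbb K^r$ satisfies*
$$H_{\pi X}(t)\le H_X(t)\le H_{\pi X}(t+s).$$
*In particular, let $|X|=m\ge2$ and $r=s=\lceil2\ln m\rceil$. Then these inequalities hold for all $t$ simultaneously, and*
$$T(X)\le T(\pi X)\le T(X)+\lceil2\ln m\rceil.$$

*Proof.* The first inequality is the inclusion $B_{\le t}\subset A_{\le t}$.

For the second, choose $Y\subset X$ with $|Y|=H_Y(t)=H_X(t)$. Its coordinate ring $\mathbb K^Y$ has finitely many ideals. Lemma 3.5 gives $H_{\pi X}(t+s)\ge H_{\pi Y}(t+s)=|Y|$.

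Finally, $\binom{2r+1}{r}\ge3^r$ by induction, and $3^r\ge m^2$ for $r\ge2\ln m$. A finite $X$ has finitely many subsets $Y$, so one general projection serves for all $t$. ∎

**Remark 3.7.** The theorem is not a formal property of Hilbert functions, since it fails for nonradical ideals. For $I=\langle x_1,\dots,x_n\rangle^2$, we have $H_A(1)=n+1$, but $\dim B_{\le t}\le r+1$ for every $t$.

### 3.2 Optimality

**Proposition 3.8.** *Let $t\ge1$, and let $X=\{i\,e_l\mid 0\le i\le t,\ 1\le l\le n\}$, where $i$ is an integer and $e_l$ is the $l$-th unit vector. If any linear map $\pi$ to $\mathbb K^r$ satisfies $H_{\pi X}(t+s)\ge H_X(t)$, then $\binom{r+s+1}{r}\ge n+1$.*

*Proof.* The polynomials $1$ and $x_l^i$, $1\le i\le t$, show that $H_X(t)=nt+1$. The set $\pi X$ lies on $n$ lines through the origin. On these lines, the forms of any one degree span a space of dimension at most $n$. We use this bound in degrees $s+2,\dots,s+t$, and count monomials in lower degrees. This gives
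$$nt+1\le\binom{r+s+1}{r}+n(t-1).\qquad∎$$

For $t=1$, there are $m=n+1$ points, and the necessary condition is $\binom{r+s+1}{r}\ge m$. Hence $r=O(\log m)$ forces $s=\Omega(\log m)$, and $s=O(\log m)$ forces $r=\Omega(\log m)$. This holds even if the projection is chosen after seeing the data.

## 4 Advantages of general projection

In this section, $X\subset\mathbb R^n$ has $m\ge2$ points, and $r=\lceil2\ln m\rceil$.

### 4.1 Basis computation in few variables

**Algorithm 4.1** (The projected VCA).

- **S1** Draw a Gaussian matrix $a\in\mathbb R^{r\times n}$.
- **S2** Run VCA on $\pi X$ to obtain $(F,G)$.
- **S3** For each $l$, expand the vector of $l$-th coordinates of the points in the orthogonal basis $F(\pi X)$. This gives $p_l\in\operatorname{span}(F)$ with $x_l=p_l(ax)$ on $X$.
- **S4** Return $\{g(ax)\mid g\in G\}\cup\{x_l-p_l(ax)\mid1\le l\le n\}$.

**Corollary 4.2.** *With probability one, Algorithm 4.1 returns at most $n+rm$ generators of $\mathcal I(X)$, each of degree at most $T(X)+r$. Apart from one run of VCA in $r$ variables, it uses $O(nm^2)$ arithmetic operations.*

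*Proof.* By Theorem 3.6, $\pi$ is injective on $X$ and the degree bound holds. We have $|G|\le rm$, and **S3** consists of $nm$ inner products of length $m$.

All returned polynomials vanish on $X$. Modulo the polynomials $x_l-p_l(ax)$, any $f$ is congruent to some $q(ax)$. If $f\in\mathcal I(X)$, then $q\in\mathcal I(\pi X)=\langle G\rangle$. ∎

The algorithm uses no term order, and its gradient vectors have length $mr$ instead of $mn$. Coefficient vectors in $u$ have length at most $\binom{T(X)+2r}{r}\le2^{T(X)+2r}$. This is polynomial in $m$ whenever $T(X)=O(\log m)$.

**Example 4.3.** Let $X\subset\{0,1\}^n$. Repeatedly choose a nonconstant coordinate and keep its less frequent value. This isolates one point by a product of at most $\log_2m$ affine functions. Removing that point and repeating gives a triangular interpolation system, so $T(X)\le1+\log_2m$. Thus coefficient vectors have polynomial length for all binary data after projection.

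### 4.2 Classification without a margin

Random projection preserves separability when the classes have a margin (Arriaga and Vempala, 2006). If the degree may grow additively, no margin is needed.

**Corollary 4.4.** *A general projection has the following property. For every real polynomial $f$ with no zero on $X$, there is $q\in\mathbb R[u]$ of degree at most $\deg f+2r$ such that $q(\pi x)$ and $f(x)$ have the same sign for all $x\in X$.*

*Proof.* Apply Proposition 3.4 with $s=r$ to every nonempty $Y\subset X$, and argue by induction on $|Y|$. On $Y$, the function $h^2f=h\cdot hf$ is a projected polynomial $q_1$ of degree at most $\deg f+2r$. It has the correct sign wherever $h\ne0$, and it is zero elsewhere.

The zeros of $h$ form a proper subset of $Y$. Induction supplies a polynomial $q_2$ for that subset, with $q_2=0$ if it is empty. Take $q=q_1+\eta q_2$ for small $\eta>0$. ∎

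## 5 Further applications to positive-dimensional ideals

Theorem 3.6 already covers Hilbert functions of varieties. In positive dimension, it does not by itself bound the degrees of their equations. We now bound these degrees, working over $\mathbb C$.

### 5.1 Smooth curves

A curve $C\subset\mathbb P^n$ is **$\rho$-regular** if forms of degree $\rho-1$ span $H^0(\mathcal O_C(\rho-1))$ and $H^1(\mathcal O_C(\rho-2))=0$. These conditions persist when $\rho$ increases, and they imply that the ideal of $C$ is generated in degrees at most $\rho$ (Mumford, 1966).

**Theorem 5.1.** *Let $C$ be a smooth irreducible $\rho$-regular curve of degree $\Delta$. Suppose that $s\ge1$ and $\binom{r+s+1}{r}\ge(2s+2)^2\Delta^2$. Then a general linear projection embeds $C$ in $\mathbb P^{2r+1}$ as a $(\rho+2s-1)$-regular curve. In particular, one can take $r=s=O(\log 2\Delta)$.*

*Proof.* Choose an affine chart that meets $C$. By Theorem 2.4, Proposition 3.4 applies to the affine curve. After homogenization, it gives a list $U_1$ of $r+1$ linear forms and a form $h$ of degree $s$ that is nonzero on $C$. The product of $h$ with any form agrees on $C$ with a form in $U_1$.

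Let $Z$ be the divisor of $h$ on $C$, and put $t=\rho+s-2$. Since $t\ge\rho-1$, forms of degree $t$ span $H^0(\mathcal O_C(t))$. Since $H^1(\mathcal O_C(t-s))=0$, they also span $H^0(\mathcal O_Z(t))$.

The ring of $Z$ has dimension $s\Delta$. Because $C$ is smooth, it is a product of rings $\mathbb C[z]/\langle z^i\rangle$, so it has finitely many ideals. Apply Lemma 3.5 in a chart containing $Z$. We obtain a second list $U_2$ of $r+1$ linear forms whose products of degree $t+s$ span $H^0(\mathcal O_Z(t+s))$.

The kernel of the restriction $H^0(\mathcal O_C(t+s))\to H^0(\mathcal O_Z(t+s))$ is $h\,H^0(\mathcal O_C(t))$, which consists of forms in $U_1$. Hence the products of degree $t+s$ of these $2r+2$ linear forms span $H^0(\mathcal O_C(t+s))$.

Spanning is an open condition, so it holds for $2r+2$ general linear forms. These embed $C$, because $2r+1\ge3$. Finally, $H^1(\mathcal O_C(t+s-1))=0$, so the image is $(t+s+1)$-regular. ∎

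### 5.2 An obstruction for surfaces

Gradients show that Theorem 5.1 has no analogue in dimension two. Let
$$S=\{(z,y,yz,\dots,yz^N)\mid y,z\in\mathbb C\}\subset\mathbb C^{N+2},\qquad N\ge1.$$
Its projective closure is a smooth rational normal scroll of degree $N+1$, whose ideal is generated by quadrics.

**Proposition 5.2.** *For a general projection to $\mathbb C^r$ with $r\ge5$, every generating set of $\mathcal I(\pi S)$ contains a polynomial of degree at least $1+N/(r-2)$.*

*Proof.* Since $r\ge5$, the projection is a closed embedding of $S$. After a linear change of coordinates, it has the form $(z,y)\mapsto ze_1+y\,p(z)$. Here $p_2,\dots,p_r$ have degree $N$ and no common factor. For $g\in\mathcal I(\pi S)$, differentiation at $y=0$ gives
$$\partial_1g(ze_1)=0,\qquad\sum_{i\ge2}p_i(z)\,\partial_ig(ze_1)=0.$$

Suppose that the generators have degree at most $D$. By smoothness, $r-2$ of them have independent gradients at the origin. Form their $(r-2)\times(r-1)$ matrix $(\partial_ig(ze_1))_{i\ge2}$. Its signed maximal minors form a nonzero vector proportional to $(p_2,\dots,p_r)$. As the $p_i$ have no common factor, the ratio is a polynomial. Thus $(r-2)(D-1)\ge N$. ∎

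### 5.3 Equations in any dimension

To decide whether a point lies on a variety, we only need equations with the correct zero set. For such equations, a logarithmic bound holds in every dimension, without smoothness or irreducibility.

**Theorem 5.3.** *Let $V\subset\mathbb C^n$ be an algebraic set of dimension $k$ and degree $\Delta$. Suppose that its projective closure $\overline V$ is the common zero set of forms of degree $d\ge2$. If*
$$r\ge6d\,\big(\ln\Delta+2k\ln(5d)\big),$$
*then, for a general projection to $\mathbb C^r$, the set $\pi V$ is the common zero set of polynomials of degree at most $2dr$.*

**Example 5.4.** The $N\times N$ matrices of rank at most one have $d=2$, $k=2N-1$, and $\Delta=\binom{2N-2}{N-1}<4^N$. Take $128N$ general linear measurements. The measurement vectors that come from such matrices are characterized by equations of degree at most $512N$. The bound $\Delta$ is exponential in $N$.

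To prove the theorem, we use differential operators that lower the order along $V$ more slowly than they lower it elsewhere. Let $A=\mathbb C[x]/\mathcal I(V)$. Write $M=(u\mid a)\in\mathbb C^{r\times(n+1)}$ and $\hat x=(1,-x)$, so that $M\hat x=u-ax$. We embed $\mathbb C^n$ in $\mathbb P^n$ by $x\mapsto[\hat x]$.

We identify covectors on the space of matrices $M$ with matrices $\Xi$ of the same size. A form $\sigma(\Xi)$ defines an operator $\sigma(\partial)$, by replacing each entry of $\Xi$ with the corresponding partial derivative. Let $\Sigma$ be the space of forms $\sigma$ of degree $d$ such that $\sigma(\xi\hat x^\top)=0$ for all $\xi\in\mathbb C^r$ and $x\in V$.

**Lemma 5.5.**

1. *Every nonzero common zero of $\Sigma$ has the form $\xi z^\top$ with $[z]\in\overline V$.*
2. *Every form $\sigma$ satisfies $\operatorname{ord}(\sigma(\partial)P)\ge\operatorname{ord}(P)-\deg\sigma$.*
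3. *Every $\sigma\in\Sigma$ satisfies $\operatorname{ord}(\sigma(\partial)P)\ge\operatorname{ord}(P)-d+1$.*

*Proof.* The space $\Sigma$ contains each $2\times2$ minor times any form of degree $d-2$. It also contains each defining form of $\overline V$ applied to any row of $\Xi$. This proves (1).

Write $\sigma(\xi\hat x^\top)=\sum_\alpha\sigma_\alpha(x)\xi^\alpha$. If $\deg\sigma\le\operatorname{ord}(P)$, Lemma 3.3 and linearity give
$$\operatorname{ev}(\sigma(\partial)P)=\sum_{|\alpha|=\deg\sigma}\sigma_\alpha\operatorname{ev}(\partial_u^\alpha P).$$
The right side vanishes if $\deg\sigma<\operatorname{ord}(P)$. It also vanishes if every $\sigma_\alpha$ lies in $\mathcal I(V)$. Applying these two facts to $\sigma$ times monomials in the first column of $\Xi$ proves (2) and (3). ∎

*Proof of Theorem 5.3.* Put $D=2dr$ and $\kappa=D-r$.

**Step 1: the auxiliary polynomial.** For $k\ge1$, we have $D+k\le3dr$. Using $1+\ln y\le y$, we obtain
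$$\ln\binom{D+k}{k}\le k\Big(1+\ln\frac{3dr}{k}\Big)\le k\ln(18d^2)+\frac r{6d}.$$
Theorem 2.4 and the hypothesis now give $\ln H_V(D)\le r/(3d)$. This also holds for $k=0$. On the other hand,
$$\frac{\binom{D+r}{r}}{\binom{\kappa-1+r}{r}}=\prod_{i=1}^r\Big(1+\frac{r+1}{\kappa-1+i}\Big)>\Big(1+\frac1{2d}\Big)^r\ge\exp\Big(\frac r{3d}\Big).$$
By Lemma 3.2, there is a nonzero $P$ with $\deg_uP\le D$ and $\operatorname{ord}(P)\ge\kappa$.

**Step 2: reduction to one component.** Let $\mathcal Z$ be the common zero set of all $Q\in\mathbb C[u,a]$ with $\deg_uQ\le D$ and $\operatorname{ev}(Q)=0$. Each $Q(\,\cdot\,,a)$ vanishes on $\pi V$. It therefore suffices to show that the fiber of $\mathcal Z$ over a general $a$ lies in $\pi V$.

The set
$$\mathcal V=\{M\mid Mz=0\text{ for some }[z]\in\overline V\}$$
is closed, because $\overline V$ is projective. The part of $\overline V$ at infinity has dimension less than $k\le r$, so the kernel of a general $a$ misses it. Thus the fiber of $\mathcal V$ over a general $a$ is $\pi V$.

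We must therefore show that $\mathcal W\subset\mathcal V$ for each irreducible component $\mathcal W$ of $\mathcal Z$ that dominates the space of matrices $a$. Suppose that this fails for some $\mathcal W$. Its codimension $c$ satisfies $1\le c\le r$, since $P$ vanishes on it and it is dominant.

**Step 3: the conormal space.** Let $\mu$ be the least order of a mixed derivative of $P$ that does not vanish identically on $\mathcal W$. Some derivative of order at most $D$ is a nonzero polynomial in $a$ alone, so $1\le\mu\le D$. Choose a smooth point $M\in\mathcal W\setminus\mathcal V$ at which some derivative of order $\mu$ is nonzero. Let $\mathcal N$ be the $c$-dimensional space of covectors annihilating $T_M\mathcal W$.

The set $\mathcal Z$ is invariant under left multiplication by the connected group $GL_r(\mathbb C)$, and hence so is $\mathcal W$. Thus $EM\in T_M\mathcal W$ for every $r\times r$ matrix $E$. If $\xi z^\top\in\mathcal N$ is nonzero, then $\xi^\top EMz=0$ for all $E$, which forces $Mz=0$. Since $M\notin\mathcal V$, Lemma 5.5(1) shows that $\Sigma$ has no nonzero common zero on $\mathcal N$.

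**Step 4: a separating equation.** The functional $\lambda(\sigma)=(\sigma(\partial)P)(M)$ on forms of degree $\mu$ is nonzero. It depends only on the restriction of $\sigma$ to $\mathcal N$. Indeed, if $\sigma$ vanishes on $\mathcal N$, then $\sigma(\partial)$ is a sum of operators $\partial_v\,\sigma'(\partial)$ with $v\in T_M\mathcal W$ and $\deg\sigma'=\mu-1$. Each $\sigma'(\partial)P$ vanishes on $\mathcal W$, so its tangential derivative at $M$ is zero.

By repeated use of Theorem 2.5, the forms of degree $\mu$ on $\mathcal N$ are spanned by restrictions of products
$$\sigma=\sigma_1\cdots\sigma_\ell\,\omega,\qquad\sigma_i\in\Sigma,\qquad\deg\omega=\mu-\ell d\le r(d-1).$$
Choose such a product with $\lambda(\sigma)\ne0$, and put $Q=\sigma(\partial)P$. Then $\deg_uQ\le D$ and $Q(M)\ne0$. By Lemma 5.5,
$$\operatorname{ord}(Q)\ge\kappa-\mu+\ell\ge\kappa-\Big(1-\frac1d\Big)(\mu+r)\ge D-r-\Big(1-\frac1d\Big)(D+r)=\frac rd>0.$$
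Hence $\operatorname{ev}(Q)=0$, so $Q$ is one of the equations of $\mathcal Z$. This contradicts $Q(M)\ne0$. ∎

**Remark 5.6.** Suppose that $V$ is defined over $\mathbb R$ and that $a$ is real and general. The equations can then be chosen real. Since $r\ge2k+1$, the projection is injective on $V$. By complex conjugation, the real solutions are exactly the images of the real points of $V$.

## 6 Conclusion

This study showed that logarithmically many random coordinates retain the Hilbert function of any set, up to a logarithmic shift in degree. For finite sets and smooth curves, the same holds for regularity, which bounds the degrees of generators. In higher dimensions, generators can require large degree, but equations of low degree still define the projected set.

Three questions remain open. We do not know whether the square in (1.1) can be removed, or whether the factor $d$ in the dimension bound of Theorem 5.3 is needed. Also, our results concern exact vanishing. They do not bound the conditioning of the projected problem, which a version with a positive threshold would require.
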